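# The Best b-Bit Hash for Equal-Size Sets at Resemblance 1/3 and as the Resemblance Tends to 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hashing sets to a few bits, so that similar sets tend to collide, is a basic step in duplicate detection. *b-bit minwise hashing* keeps the lowest $b$ bits of a minwise hash. Two sparse sets of resemblance $R$ then disagree with probability $(1-2^{-b})(1-R)$. This paper asks how far any $b$-bit hash can lower that probability, for large sparse sets of equal size, without making disjoint sets collide more often.

For every fixed $b$, we determine the optimum exactly at $R=1/3$, and to first order as $R\to1$, where the factor $1-2^{-b}$ becomes $\ln 2^b-2^{-b}\ln(2^b!)$. Both are attained by keeping the *highest* $b$ bits of a normalized minwise hash. The lower bounds follow from two sharp inequalities for partitions with any number of parts of any sizes: an edge-isoperimetric inequality on the biased hypercube, and a multicolor form of the Ahlswede–Katona theorem.

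## 1. INTRODUCTION

Large collections of sets are often searched by hashing each set to a bucket and comparing only sets that share a bucket. Similarity is measured by the *resemblance*

$$R=\frac{|S_1\cap S_2|}{|S_1\cup S_2|},\qquad S_1,S_2\subseteq\Omega=\{0,1,\dots,D-1\}.$$

A good hash rarely separates near duplicates and rarely joins disjoint sets. We study how well both can be done with $b$ bits.

### 1.1 b-Bit Minwise Hashing

Minwise hashing [5] draws a random permutation $\pi$ of $\Omega$ and maps $S$ to $z=\min\pi(S)$. Li and König [13] store only the lowest $b$ bits of $z$. Write $q=2^b$. For sparse sets, their Theorem 1 gives the collision probability

$$P_b^{\rm low}(R)=\frac1q+\Big(1-\frac1q\Big)R. \tag{1}$$

Their Section 7.4 uses this curve to assess the scheme as a locality sensitive hash (LSH). Its false-positive rate $1/q$ on disjoint sets is the least possible with $b$ bits. The question is how much the rest of the curve can be raised.

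### 1.2 Keeping the Highest Bits

Suppose that all sets have size $f$. Then $(1-z/D)^f$ is nearly uniform on $(0,1]$, and Algorithm 1 stores its leading bits.

**Algorithm 1** Highest-bit minwise hashing.

**Input:** A set $S\subseteq\Omega$ of size $f$, and a shared random permutation $\pi$.

1. Compute $z=\min\pi(S)$ and $u=(1-z/D)^f$.
2. Store the label $\lceil qu\rceil\in\{1,\dots,q\}$.

For large sparse sets, this keeps the false-positive rate $1/q$ and beats (1) at every $0<R<1$. Our main result is that no $b$-bit hash with this false-positive rate does better at $R=1/3$, or to first order as $R\to1$. The competing hash may be any random function of the set.

For example, with $b=2$ the lowest bits separate near duplicates with probability $0.75(1-R)$. The highest bits reduce the coefficient to $0.592$, and no hash reduces it further. For $1/3<R<1$ we give an upper bound on the collision probability but do not determine the optimum.

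### 1.3 Related Work

Pagh, Stöckel and Woodruff [16] proved constant-factor optimality of $b$-bit minwise hashing for the space needed to estimate intersections. Bavarian et al. [3] proved optimality results for correlated sampling, where the output must be an element of the set. Known set sizes are used to beat minwise hashing in search in [2, 6]. These works do not determine the best collision probability for a given number of bits.

Keeping the magnitude of the minimum is an old idea; see [7] and its references. For $b=1$, Algorithm 1 is one bit of a Bloom filter [4]. Our contribution is its optimality.

For two labels, our inequalities have close predecessors. Theorem 3 below extends the biased edge-isoperimetric inequality for monotone sets [11]. Theorem 4 extends the asymptotic form of a theorem of Ahlswede and Katona [1], which Reiher and Wagner [17] generalized in another direction. The one-bit problem near $R=1$ is a form of the Kleitman–West problem [9, 19].

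The new case is three or more labels. There the parts of an optimal partition cannot all be optimal individually, so summing two-label bounds does not suffice. The Gaussian counterpart is the multi-bubble theorem of Milman and Neeman [14], whose optimal partitions and methods are different.

## 2. THE FUNDAMENTAL RESULTS

Fix $b$. Call $P$ *attainable at $R$* if, along some sequence with $f\to\infty$ and $f/D\to0$, there are random maps $H$ from the $f$-subsets of $\Omega$ to $\{1,\dots,q\}$ such that, uniformly over pairs,

$$\mathbf{Pr}\big(H(S_1)=H(S_2)\big)\ \begin{cases}\ge P-o(1)&\text{if the resemblance is at least }R,\\ \le 1/q+o(1)&\text{if }S_1\cap S_2=\emptyset.\end{cases} \tag{2}$$

Let $P_b^{\rm opt}(R)$ be the supremum of the attainable values. Let $\delta=(1-R)/(1+R)$, the fraction of each set that lies outside the other.

**THEOREM 1.** *As $f\to\infty$ and $f/D\to0$, the collision probability of Algorithm 1 on two $f$-sets of resemblance $R$ tends, uniformly in $R$, to*

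$$P_b^{\rm high}(R)=\frac2q\sum_{j=1}^q\Big(\frac jq\Big)^{\delta}-1. \tag{3}$$

*This function is increasing, equals $1/q$ at $R=0$, and exceeds $P_b^{\rm low}(R)$ for $0<R<1$.*

**THEOREM 2.** *Fix $b\ge1$ and let $\lambda_b=\ln q-\frac1q\ln q!$.*

*(a) As $R\to1$, both $1-P_b^{\rm opt}(R)$ and $1-P_b^{\rm high}(R)$ equal $(\lambda_b+o(1))(1-R)$.*

*(b) $P_b^{\rm opt}(1/3)=P_b^{\rm high}(1/3)$.*

*(c) For $1/3\le R<1$ and $c=1-\delta$,*

$$P_b^{\rm opt}(R)\le\frac1q+4c(1-c)\Big(P_b^{\rm high}(1/3)-\frac1q\Big)+c(2c-1)\Big(1-\frac1q\Big). \tag{4}$$

### 2.1 Two Inequalities for Partitions

In this subsection and in Sections 3–5, $q$ is any positive integer. Given a probability vector $\mu$, sort it so that $\mu_1\le\dots\le\mu_q$, and put $G_i=\mu_i+\dots+\mu_q$ and $G_{q+1}=0$. Define

$$\Phi(\mu)=\sum_{i=1}^q\mu_i\ln\frac1{G_i}=\sum_{i=1}^{q-1}G_{i+1}\ln\frac{G_i}{G_{i+1}},\qquad \Pi(\mu)=2\sum_{i=1}^q\mu_i\sqrt{G_i}-1. \tag{5}$$

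Both functions are continuous and ignore labels of probability zero. Also $\Phi\le\int_0^1\ln(1/u)\,du=1$. At the uniform vector on $2^b$ labels, $\Phi=\lambda_b$ and $\Pi=P_b^{\rm high}(1/3)$.

**THEOREM 3.** *Let $X$ contain each element of $\Omega$ independently with probability $r\in(0,1)$. Let $h$ assign a label to every subset of $\Omega$, and let $\mu$ be the distribution of $h(X)$. Then*

$$(1-r)\ln\frac1{1-r}\ \sum_{e\in\Omega}\mathbf{Pr}\big(h(X\cup\{e\})\ne h(X\setminus\{e\})\big)\ \ge\ \Phi(\mu). \tag{6}$$

*Equality holds when $h(X)$ is the index of the first of disjoint blocks $B_1,\dots,B_{q-1}$ that $X$ meets (or $q$ if it meets none), provided the label probabilities are nondecreasing.*

These equality cases record which interval contains a minwise hash. With $r$ small and $D$ large, they approximate every $\mu$.

**THEOREM 4.** *Let $Z_1,Z_2,Z_3$ be i.i.d. on a finite set. Let $h(x,y)=h(y,x)$ be a labeling of pairs, and let $\mu$ be the distribution of $h(Z_1,Z_2)$. Then*

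$$\mathbf{Pr}\big(h(Z_1,Z_2)=h(Z_1,Z_3)\big)\le\Pi(\mu). \tag{7}$$

This is sharp for every $\mu$. Take $Z_i$ uniform on a fine grid in $[0,1]$, and let $h(x,y)=i$ when $G_{i+1}<\max(x,y)^2\le G_i$.

### 2.2 The Size of the Improvement

Table 1 evaluates the formulas. The gain is largest for small $b$. At $R=1/2$, the threshold emphasized in [13], Algorithm 1 is within $0.013$ of the optimum for $b\le4$.

Table 1: Lowest bits versus highest bits. Bold entries are optimal by Theorem 2. The bound (4) is rounded up.

| $b$ | $1-2^{-b}$ | $\lambda_b$ | $P^{\rm low}_b(1/3)$ | $P^{\rm high}_b(1/3)$ | $P^{\rm low}_b(1/2)$ | $P^{\rm high}_b(1/2)$ | (4) at $1/2$ |
|---|---|---|---|---|---|---|---|
| 1 | 0.500 | **0.347** | 0.667 | **0.707** | 0.750 | 0.794 | 0.796 |
| 2 | 0.750 | **0.592** | 0.500 | **0.537** | 0.625 | 0.666 | 0.672 |
| 3 | 0.875 | **0.754** | 0.417 | **0.441** | 0.563 | 0.591 | 0.601 |
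| 4 | 0.938 | **0.856** | 0.375 | **0.390** | 0.531 | 0.549 | 0.562 |

## 3. THE ISOPERIMETRIC INEQUALITY

The proof of Theorem 3 has two steps. A label that is rarely lost when an element is inserted can be predicted well by an increasing function. But increasing functions are positively correlated, so they cannot all predict disjoint events well.

Throughout, $X$ is as in Theorem 3, "increasing" means nondecreasing under inclusion, and a term $g\ln(\cdot)$ is zero where $g=0$.

### 3.1 Predicting One Label

For $a_0>a_1\ge0$, put $\bar a=(1-r)a_0+ra_1$ and

$$\psi(a_0,a_1)=(1-r)a_0\ln\frac{a_0}{\bar a}+ra_1\ln\frac{a_1}{\bar a}.$$

For $0\le a_0\le a_1$, put $\psi(a_0,a_1)=0$. We will use

$$\psi(1,0)=(1-r)\ln\frac1{1-r}\le r,\qquad \psi(a_0,a_1)\le4r\big(\sqrt{a_0}-\sqrt{a_1}\big)^2. \tag{8}$$

For the second bound, let $a_0>a_1$ and apply $\ln y\le y-1$ to both terms of $\psi=ra_1\ln(a_1/a_0)+\bar a\ln(a_0/\bar a)$. This gives $\psi\le r(a_0-a_1)^2/a_0$, which suffices.

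The next lemma is a directed version of the tensorization of entropy (compare [18]). As in monotonicity testing [8], we repair one coordinate at a time. The repair is the pooling step of isotonic regression.

**LEMMA 1.** *For every function $g\ge0$ on subsets of $\Omega$, there is an increasing $p\ge0$, positive wherever $g$ is, such that $\mathbf Ep=\mathbf Eg$ and*

$$\mathbf E\,g\ln\frac gp\le\sum_{e\in\Omega}\mathbf E\,\psi\big(g(X\setminus\{e\}),\,g(X\cup\{e\})\big).$$

*Proof.* We use induction on $D$. For $D=0$, take $p=g$. Otherwise fix $e$, and let $g_0,g_1$ be the restrictions of $g$ with $e$ absent and present. Induction provides $p_0,p_1$. Put $m=(1-r)p_0+rp_1$, and define

$$p=\min(p_0,m)\ \text{ if $e$ is absent},\qquad p=\max(p_1,m)\ \text{ if $e$ is present}.$$

This function is increasing. Where $p_0\le p_1$, the two values are unchanged. Where $p_0>p_1$, both become $m>0$. Thus the mean and the positivity condition are preserved.

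At a point with $p_0>p_1$, the change adds

$$\Delta=(1-r)g_0\ln\frac{p_0}m+rg_1\ln\frac{p_1}m$$

to the average of $g\ln(g/p)$ over coordinate $e$. If $g_0>g_1$, the log-sum inequality gives $\Delta\le\psi(g_0,g_1)$. If $g_0\le g_1$, then $\Delta$ can only grow when $g_1$ is replaced by $g_0$, because $p_1<m$. Concavity of the logarithm then gives $\Delta\le0$.

Hence $\Delta\le\psi(g_0,g_1)$ in both cases. Adding the two induction bounds, with weights $1-r$ and $r$, completes the proof. $\square$

### 3.2 Predicting All Labels

**LEMMA 2.** *Let $g_1,\dots,g_q\ge0$ sum to $1$ at every point. Let $p_1,\dots,p_q\ge0$ be increasing, with $\mathbf Ep_i=\mathbf Eg_i=\mu_i$. Then*

$$\sum_i\mathbf E\,g_i\ln\frac1{p_i}\ge\Phi(\mu).$$

*Proof.* Discard labels with $\mu_i=0$ and sort the rest as in (5). We may assume $p_i>0$, by mixing $p_i$ with the constant $\mu_i$ and taking a limit.

*Step 1: independent predictions.* Harris's inequality [10] states that, under a product measure, the probability of an intersection of decreasing events is at least the product of their probabilities. Let $X^{(1)},\dots,X^{(q)}$ be independent copies of $X$. It follows that, for any constants $\theta_i$,

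$$\mathbf E\max_i\big(\ln p_i(X)-\theta_i\big)\le\mathbf E\max_i\big(\ln p_i(X^{(i)})-\theta_i\big).$$

To remove ties, put $\ell_i=\ln p_i(X^{(i)})+\varepsilon\xi_i-\varepsilon^2/2$, where $\varepsilon>0$ and the $\xi_i$ are independent standard normals. Then $\mathbf E\exp(\ell_i)=\mu_i$. Since $\sum g_i=1$, the last display and Jensen's inequality give

$$\sum_i\mathbf E\,g_i\ln p_i\le\Theta(\theta)+\frac{\varepsilon^2}2,\qquad \Theta(\theta)=\mathbf E\max_i(\ell_i-\theta_i)+\sum_i\mu_i\theta_i. \tag{9}$$

The function $\Theta$ is differentiable and is unchanged by a common shift of the $\theta_i$. It is at least $\min_i\mathbf E\ell_i+\sum_i\mu_i(\theta_i-\min_j\theta_j)$, so it attains its minimum. Fix a minimizer and let $J$ be the index maximizing $\ell_i-\theta_i$. Vanishing of the gradient says that $\mathbf{Pr}(J=i)=\mu_i$. Therefore $\Theta(\theta)=\mathbf E\ell_J$.

*Step 2: reduction to an interval.* Let $K_i$ be the distribution function of $\ell_i-\theta_i$. It is continuous and positive. Put $M=\ell_J-\theta_J$ and $U=\prod_iK_i(M)$, so that $U$ is uniform on $(0,1)$. Let

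$$x_i=\mathbf{Pr}(J=i\mid\ell_i)=\prod_{j\ne i}K_j(\ell_i-\theta_i).$$

Since $x_i(\ell_i-\ln x_i)\le\exp(\ell_i)-x_i$, and the right side has mean zero,

$$\mathbf E\ell_J=\sum_i\mathbf E\,x_i\ell_i\le\sum_i\mathbf E\,x_i\ln x_i=\mathbf E\ln U-\mathbf E\ln K_J(M).$$

Let $(J',M',U')$ be an independent copy of $(J,M,U)$. The identity $\mathbf{Pr}(J'=i,\,M'\in ds)=\big(\prod_jK_j(s)\big)\,dK_i(s)/K_i(s)$ gives

$$-\ln K_i(s)=\mathbf E\,\frac{1\{J'=i,\ M'>s\}}{U'}.$$

Using $\mathbf E\ln U=-1$ and symmetry, we obtain

$$\mathbf E\ell_J\le-1+\frac12\,\mathbf E\,\frac{1\{J=J'\}}{\max(U,U')}. \tag{10}$$

*Step 3: intervals are best.* Put $A_i(t)=\mathbf{Pr}(J=i,\,U\le t)$. The expectation on the right of (10) equals

$$\sum_i\mu_i^2+\int_0^1\sum_iA_i(t)^2\,\frac{dt}{t^2}.$$

We have $0\le A_i(t)\le\mu_i$ and $\sum_iA_i(t)=t$. Under these constraints, filling the largest capacities first gives a vector that majorizes all others, and so maximizes the sum of squares. The rule "$J=i$ when $G_{i+1}<U\le G_i$" does this for every $t$ at once. Hence

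$$\mathbf E\ell_J\le-1+\sum_i\int_{G_{i+1}}^{G_i}\frac{u-G_{i+1}}u\,du=-\Phi(\mu).$$

Substitute this into (9) and let $\varepsilon\to0$. $\square$

### 3.3 Proof of Theorem 3

Apply Lemma 1 to each $g_i=1\{h=i\}$, and note that $g_i\ln g_i=0$. When inserting $e$ changes the label, exactly one $g_i$ falls from $1$ to $0$. By (8), the right sides in Lemma 1 therefore sum to the left side of (6). By Lemma 2, the left sides sum to at least $\Phi(\mu)$.

For the block labeling, an element of $B_i$ changes the label with probability $G_{i+1}/(1-r)$, and $|B_i|\ln\frac1{1-r}=\ln(G_i/G_{i+1})$. The second formula for $\Phi$ in (5) gives equality. $\square$

## 4. FROM ONE ELEMENT TO MANY

Theorem 3 concerns a change of one element, whereas Theorem 2(a) concerns a small fixed fraction of the elements. A hash might be sensitive to the first kind of change and stable under the second. We rule out any gain from this by smoothing and rounding, an idea used for Euclidean surface area in [12].

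Let $X_t$ be obtained from $X$ by resampling each coordinate independently with probability $t$. Put $N_t(h)=\mathbf{Pr}(h(X)\ne h(X_t))$.

Regard the labels as the unit vectors of $\mathbb R^q$. Let $W_k$ be the squared norm of the degree-$k$ part of $h$ in the biased Fourier expansion. Put $F_t(x)=\mathbf E[h(X_t)\mid X=x]$ and $\partial_eF(x)=F(x\cup\{e\})-F(x\setminus\{e\})$. Passing from $h$ to $F_t$ multiplies the degree-$k$ part by $(1-t)^k$. We have the standard identities [15, Chapter 8]

$$W_0=\|\mu\|^2,\qquad 1-N_t=\sum_k(1-t)^kW_k,\qquad r(1-r)\sum_e\mathbf E\|\partial_eF_t\|^2=\sum_kk(1-t)^{2k}W_k. \tag{11}$$

**LEMMA 3.** *For each $q$ there is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that for all $D$, all $r$, and all labelings $h$ with $q$ labels,*

$$N_\delta(h)\ge2\delta\big((1-r)\Phi(\mu)-\omega(\delta)\big).$$

*Proof.* Put $\eta=(8/\ln(1/\delta))^{1/3}$. We may assume that $\eta\le1/4$ and, since $\Phi\le1$, that $N_\delta\le2\delta$.

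*Choosing a scale.* From $1-(1-\delta)^k\ge\frac12\min(1,k\delta)$ we get $\sum_k\min(k,1/\delta)W_k\le4$. Also $\mathbf E\|h-F_t\|^2\le\sum_k\min(1,kt)^2W_k$. Therefore

$$\int_\delta^1\frac{\mathbf E\|h-F_t\|^2}{t}\,\frac{dt}t\le\sum_k\min(2k,1/\delta)W_k\le8.$$

So some $t\in[\delta,1)$ satisfies $\mathbf E\|h-F_t\|^2\le\eta^3t$. Write $F=F_t$, and call $x$ *bad* if $\|F(x)-h(x)\|>\eta$. Then $\mathbf{Pr}(X\text{ is bad})\le\eta t$.

*Two energy bounds.* Since $k(1-t)^{2k}\le k(1-\delta)^{k-1}\le(1-(1-\delta)^k)/\delta$, the identities (11) give

$$r(1-r)\sum_e\mathbf E\|\partial_eF\|^2\le N_\delta/\delta. \tag{12}$$

Next, let $w_e(x)=r$ if $e\notin x$ and $w_e(x)=1-r$ otherwise. Given $X=x$, the coordinates of $X_t$ are independent, with variances $tw_e(1-tw_e)\ge t(1-t)w_e$. Moreover $\partial_eF(x)=(1-t)\,\mathbf E[\partial_eh(X_t)\mid X=x]$. Bessel's inequality for the normalized coordinates, together with $\|h\|=1$, yields

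$$\sum_ew_e(x)\|\partial_eF(x)\|^2\le1/t\qquad\text{for every }x.$$

Integrate this over the bad points. It follows that edges of the cube with a bad endpoint contribute at most $\eta$ to the left side of (12).

*Rounding.* Let $\sigma(y)=\min(1,\max(0,4y-2))$, and let $g_i=\sigma(F^i)^2$, where $F^i$ is the $i$th coordinate of $F$. At most one $g_i$ is nonzero at each point. At points that are not bad, $g_i=1\{h=i\}$. Apply Lemma 1 to each $g_i$, and call the sum of the $q$ values of $\psi$ on an edge its *cost*.

By (8), every edge costs at most $64r\|\partial_eF\|^2$. An edge with no bad endpoint costs nothing if its labels agree. If they differ, it costs at most $r$, while $\|\partial_eF\|\ge\sqrt2-2\eta$. The two energy bounds now give

$$(1-r)\sum_{i=1}^q\mathbf E\,g_i\ln\frac{g_i}{p_i}\le\frac{N_\delta}{\delta(\sqrt2-2\eta)^2}+64\eta .$$

Add a label $g_0=1-\sum_{i\ge1}g_i$, with the constant predictor $p_0=\mathbf Eg_0\le\eta$. Then $\mathbf E\,g_0\ln(1/p_0)\le\eta\ln(1/\eta)$, and $\sum_{i\ge1}\mathbf E\,g_i\ln(1/g_i)\le\eta$. Lemma 2, with $\mu'=(\mathbf Eg_0,\dots,\mathbf Eg_q)$, gives

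$$(1-r)\Phi(\mu')\le\frac{N_\delta}{\delta(\sqrt2-2\eta)^2}+65\eta+\eta\ln\frac1\eta .$$

Each coordinate of $\mu'$ is within $\eta$ of the corresponding coordinate of $(0,\mu)$. The lemma follows from the uniform continuity of $\Phi$ on $q+1$ labels. $\square$

## 5. THE MULTICOLOR INEQUALITY

We now prove Theorem 4, by repeatedly deleting the vertex whose degree in some label most exceeds the average.

*A potential.* For a nonzero vector $m\ge0$ sorted increasingly, put $M_i=m_i+\dots+m_q$ and $M=M_1$. Extend $\Pi$ homogeneously by

$$\Pi(m)=2\sum_im_i\sqrt{M_i}-M^{3/2}.$$

This function is continuous, and it is smooth on each region with a fixed sorting order. On such a region, $\partial_1\Pi=\frac12\sqrt M+m_1/\sqrt M$, and

$$\partial_{j+1}\Pi-\partial_j\Pi=\frac{m_{j+1}}{\sqrt{M_{j+1}}}-2\big(\sqrt{M_j}-\sqrt{M_{j+1}}\big)\ge\frac{m_{j+1}-m_j}{\sqrt{M_{j+1}}}\ge\frac{m_{j+1}-m_j}{\sqrt M}.$$

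Consequently

$$\partial_j\Pi\ge\tfrac12\sqrt M+m_j/\sqrt M\qquad\text{for every }j. \tag{13}$$

*Deleting a vertex.* Let $h$ be a symmetric labeling of the ordered pairs from $n$ vertices, including the diagonal. Put

$$d_i(x)=|\{y:h(x,y)=i\}|,\qquad m_i=\sum_xd_i(x),\qquad \bar d_i=m_i/n,\qquad T=\sum_{x,i}d_i(x)^2 .$$

We claim that $T\le\Pi(m)+7n^2$. This is clear for $n=1$. For $n\ge2$, choose $(x,j)$ to maximize $\beta=d_j(x)-\bar d_j$. Write $d_i=d_i(x)$ and $s=n-d_j$. Deleting $x$ lowers $T$ by at most

$$\sum_id_i^2+2\sum_yd_{h(x,y)}(y).$$

In the last sum, the vertices with $h(x,y)=j$ contribute at most $m_j=(d_j+s)\bar d_j$. Those with label $i\ne j$ contribute at most $d_i(\bar d_i+\beta)$. Since $\bar d_j+\beta=d_j$, the sum is at most $\sum_id_i\bar d_i+sd_j$. Also $\sum_id_i^2\le d_j^2+s^2$. Hence $T$ falls by at most

$$n^2+2\sum_id_i\bar d_i. \tag{14}$$

The deletion lowers $m_i$ by $\Delta_i=2d_i-1\{h(x,x)=i\}\ge0$, and $\sum_i\Delta_i=2n-1$. Along the segment from $m-\Delta$ to $m$, (13) gives $\partial_i\Pi\ge(n-1)/2+\bar d_i-2$. So $\Pi$ falls by at least

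$$(2n-1)\frac{n-5}2+2\sum_id_i\bar d_i-n\ \ge\ n^2+2\sum_id_i\bar d_i-7n.$$

Comparison with (14) proves the claim by induction.

*Removing the error.* By continuity, we may assume that $Z_1$ has rational probabilities. Replace each of its values by a proportional number of vertices, $n$ in total. The left side of (7) is then $T/n^3\le\Pi(\mu)+7/n$. Let $n\to\infty$. $\square$

## 6. COLLISION PROBABILITIES

### 6.1 Proof of Theorem 1

Consider the minima of $\pi$ on $S_1\cap S_2$, $S_1\setminus S_2$ and $S_2\setminus S_1$. After multiplication by $f/D$, they converge to independent exponential variables with rates $1-\delta$, $\delta$ and $\delta$. Thus, in the limit and uniformly in $\delta$, the values $u_1,u_2$ of Algorithm 1 satisfy

$$\mathbf{Pr}(u_1\le s,\ u_2\le t)=s\,t^\delta\qquad(0\le s\le t\le1). \tag{15}$$

The probability that the first label is $j$ and the second is at most $j$ is therefore $(j/q)^\delta/q$. Summing over $j$ and using symmetry gives (3). Monotonicity and the value at $R=0$ are immediate.

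For $0<R<1$, the law (15) has mass $R$ on the diagonal. Its remaining mass has density

$$\delta\max(s,t)^{\delta-1}=\delta+\delta(1-\delta)\int_0^11\{\max(s,t)\le v\}\,v^{\delta-2}\,dv .$$

This is a mixture of uniform laws on squares $[0,v]^2$. On each square the two labels are i.i.d., so they agree with probability at least $1/q$, strictly so if $v<1$. Hence $P_b^{\rm high}(R)>R+(1-R)/q=P_b^{\rm low}(R)$. $\square$

### 6.2 Proof of Theorem 2

Theorem 1 shows that $P_b^{\rm opt}\ge P_b^{\rm high}$. Expanding (3) gives $1-P_b^{\rm high}=2\delta\lambda_b+O(\delta^2)$, and $2\delta\sim1-R$. It remains to bound an arbitrary $H$ satisfying (2).

*Passing to the cube.* Put $r=f/D$. Independently for each $x\subseteq\Omega$, choose a uniform $f$-element subset $S(x)$ of $x$ if $|x|\ge f$, and a uniform $f$-element superset otherwise. Define the random labeling $h(x)=H(S(x))$. Let $\mu$ be the distribution of $h(X)$ given $h$.

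Fix $0<\delta'<\delta$. With probability tending to $1$, the sets $X$ and $X_{\delta'}$ have sizes $(1+o(1))f$ and share $(1-\delta'+o(1))f$ elements. Their images under $S$ then have resemblance at least $R$. Hence

$$\mathbf E\,N_{\delta'}(h)\le1-P+o(1). \tag{16}$$

*The labels are balanced.* Choose $n=\lfloor D/f\rfloor$ disjoint $f$-sets at random. By (2), the empirical distribution of their labels has expected squared norm at most $1/q+1/n+o(1)$. By Jensen's inequality, conditionally on $H$, the same bound holds for the collision probability of two independent uniform $f$-sets.

If $X'$ is an independent copy of $X$, then $(S(X),S(X'))$ can be coupled with such a pair except on the event $X=X'$, whose probability tends to $0$. Thus $\mathbf E\|\mu\|^2\le1/q+o(1)$. Since $\|\mu\|^2=1/q+\sum_i(\mu_i-1/q)^2$, the vector $\mu$ tends to the uniform vector in probability.

*Part (a).* Lemma 3 and (16) give $1-P\ge2\delta'(\lambda_b-\omega(\delta'))$. Take $\delta'=\delta-\delta^2$ and let $R\to1$.

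*Parts (b) and (c).* Define $r'$ by $(1-r')^2=1-r$. Let $Z_1,Z_2,Z_3$ be independent sets, each containing every element independently with probability $r'$. Comparing coordinates shows that $(Z_1\cup Z_2,\,Z_1\cup Z_3)$ has the law of $(X,X_{1-c_0})$, where $c_0=(1-r')/(2-r')$. Note that $c_0<1/2$ and $c_0\to1/2$.

Put $C(y)=\sum_{k\ge1}y^kW_k$. By Theorem 4 and (11),

$$C(c_0)\le\Pi(\mu)-\|\mu\|^2,\qquad C(1)=1-\|\mu\|^2.$$

The function $C(y)/y$ is convex. For $R\ge1/3$, the point $c'=1-\delta'$ lies between $c_0$ and $1$, so

$$1-N_{\delta'}\le\|\mu\|^2+c'\left(\frac{1-c'}{1-c_0}\cdot\frac{C(c_0)}{c_0}+\frac{c'-c_0}{1-c_0}\,C(1)\right).$$

Take expectations, use (16), pass to the limit, and then let $\delta'\uparrow\delta$. This proves (4). At $R=1/3$ we have $c=1/2$, and the right side of (4) is $P_b^{\rm high}(1/3)$. $\square$

## 7. EXTENSIONS AND APPLICATIONS

### 7.1 Sets of Different Sizes

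The bounds on $P_b^{\rm opt}$ also constrain every hash defined on sets of all sizes. The improvement over (1), however, needs some restriction on sizes.

Two disjoint $f$-sets each have resemblance $1/2$ with their union. If their labels differ, at least one differs from the label of the union. So if (2) is imposed on sizes $f$ and $2f$ together, with $R=1/2$, then $1-1/q\le2(1-P)$. This says that $P\le P_b^{\rm low}(1/2)$. In that setting the lowest bits are already optimal at $R=1/2$.

### 7.2 Search and Estimation

When far pairs are disjoint, a hash satisfying (2) has LSH exponent $\rho=\ln(1/P)/\ln q$. By Theorem 2(a), the least exponent among these hashes is $(\lambda_b+o(1))(1-R)/\ln q$ as $R\to1$. The exponent $\rho_b$ of [13] is larger by the limiting factors $1.44$, $1.27$, $1.16$ and $1.10$ for $b=1,2,3,4$.

Estimation favors the opposite choice. A mismatch probability close to $\lambda(1-R)$ gives variance about $(1-R)/(\lambda k)$ from the collision frequency of $k$ samples. The lowest bits therefore remain better than the highest for estimating a resemblance near $1$ in this way.

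## 8. CONCLUSION

For large sparse sets of equal size and false-positive rate $2^{-b}$, the highest $b$ bits of a normalized minwise hash collide more often than the lowest $b$ bits at every $0<R<1$. For every fixed $b$, they are optimal among all $b$-bit hashes at $R=1/3$, and optimal to first order as $R\to1$. We conjecture that they are exactly optimal at every resemblance, but have not proved this.
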